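# The exact range of the normal approximation for the weighted edge-count two-sample test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted edge-count test compares two samples of unequal sizes through a similarity graph, and its $p$-value is usually read from the normal distribution. The existing limit theorems for the test justify this at fixed significance levels. In this paper, we determine, graph by graph, how far into the tails the approximation has vanishing relative error. The answer is an explicit threshold computed from the degrees and the numbers of triangles and squares. Below the threshold, the approximation is valid for every graph, with a finite-sample error bound. If the design is unbalanced and the sum of squared degrees is $o(N^2)$, where $N$ is the total sample size, the condition is also necessary, and at the threshold the normal $p$-value is too small. In this setting, a minimum spanning tree attains the classical range $o(N^{1/6})$ if and only if its sum of squared degrees is $O(N^{4/3})$.

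## 1 Introduction

Graph-based two-sample tests need only a notion of similarity between observations, so they apply to high-dimensional and non-Euclidean data. Friedman and Rafsky (1979) counted the edges of a minimum spanning tree (MST) that join the two samples. Chen, Chen and Su (2018) observed that this count loses power when the sample sizes differ, and introduced the *weighted edge-count test*. Their main theorem (Theorem 5.1 in the arXiv version) states that the standardized statistic $Z_w$ is asymptotically normal under the permutation null distribution, provided that the graph is sparse and has no large hubs.

Zhu and Chen (2024) weakened these conditions considerably. When the labels are independent, necessary and sufficient conditions for the normal limit of the unweighted count are known (Bhattacharya, Diaconis and Mukherjee, 2017; Athreya et al., 2026). All these results concern the absolute error. They do not show that a small $p$-value, such as one entering a multiple testing procedure, has the right order of magnitude. For a related scan statistic, Chen and Zhang (2015) found it useful to correct the normal tail for skewness.

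Relative error bounds exist for several neighboring problems. Fang, Luo and Shao (2019) treated sums of local statistics, and Fang and Koike (2023) treated quadratic forms in independent variables. Liu, Shao and Xu (2026) treated double-index permutation statistics through exchangeable pairs with bounded increments. These theorems give sufficient ranges. They do not identify where the approximation fails for a given graph.

In this work, we identify that point. We attach a number $x_G$ to the graph and show that the tails of $Z_w$ are asymptotically normal, in ratio, up to $o(x_G)$. For unbalanced designs, and for a class of graphs that includes all those covered by Chen, Chen and Su (2018), we show that the range cannot be extended for *any* sequence of graphs in the class.

Section 2 sets up the problem and defines $x_G$. Section 3 states the results, and Section 4 compares them with earlier ones. The proofs of the theorems are in the appendices.

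## 2 The problem

Let the sample sizes be $m$ and $n$, and put $N=m+n$, $p=m/N$, $q=1-p$. Let $G$ be a simple graph on the pooled observations with $|G|\ge1$ edges, degrees $d_i$ and adjacency matrix $A$. With $R_1$ and $R_2$ the numbers of edges within samples 1 and 2,
$$R_w=qR_1+pR_2,\qquad Z_w=\frac{R_w-\mathbf E R_w}{\sqrt{\mathbf{Var}\,R_w}}.$$
Here $\mathbf P$, $\mathbf E$, $\mathbf{Var}$ refer to the permutation null distribution, under which sample 1 is a uniformly chosen set of $m$ nodes. The subscript $\mathbf B$ refers to the *bootstrap null distribution*, under which each node joins sample 1 independently with probability $p$. The *usual limiting regime* is $|G|,m,n\to\infty$ with $p\to\lambda\in(0,1)$. The symbol $O(\cdot)$ denotes an upper bound only.

Let $\xi_i$ indicate that node $i$ is in sample 1, and let $y_i=(\xi_i-p)/\sqrt{pq}$. Then
$$y_i^2=1+ay_i,\qquad a=\frac{q-p}{\sqrt{pq}},\qquad Q:=\sum_{\{i,j\}\in G}y_iy_j=\frac{R_w}{pq}-|G|. \tag{1}$$
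So $Z_w$ is the standardization of $V=Q/\sqrt{|G|}$.

A heuristic shows what a hub does to the tail. Given the label of a node $i$ of large degree, the variance of $V$ is about $1+ay_id_i/|G|$. This multiplies the tail probability at $x$ by about $\exp\{ay_ix^2d_i/(2|G|)\}$. Averaging over the labels of the hubs suggests a factor $\exp\{a^2x^4\sum_i d_i^2/(8|G|^2)\}$. Hubs should therefore inflate the tail when $m\neq n$, and through a term that a skewness correction does not capture.

Let $D=\sum_id_i^2$, let $T$ be the number of triangles in $G$, and let $S$ be the number of squares (4-cycles). Define
$$L_3=\frac{|G|+T}{|G|^{3/2}},\qquad L_4=\frac{D+S}{|G|^2},\qquad x_G=\min\{L_3^{-1/3},\,L_4^{-1/4}\}.$$
We have $\operatorname{tr}A^2=2|G|$, $\operatorname{tr}A^3=6T$ and $\operatorname{tr}A^4=8S+2D-2|G|$. Since $D\ge2|G|$, it follows that $D+S\le\operatorname{tr}A^4\le8(D+S)$. Also $(\operatorname{tr}A^3)^2\le\operatorname{tr}A^2\operatorname{tr}A^4$ and $\|A\|^4\le\operatorname{tr}A^4\le(\operatorname{tr}A^2)^2$, where $\|\cdot\|$ is the operator norm. These give
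$$x_G^{-3}\le2\sqrt{L_4}\le4,\qquad \frac DN\le\|A\|^2\le\frac{3|G|}{x_G^2},\qquad \frac12\le x_G\le|G|^{1/6}. \tag{2}$$
In particular, $x_G\to\infty$ if and only if $L_4\to0$.

## 3 Asymptotics

### 3.1 Range of the normal approximation

**Theorem 3.1.** *In the usual limiting regime, let $x_N\to\infty$, and consider the statements*
$$\sup_{0\le x\le x_N}\left|\frac{\mathbf P(\pm Z_w\ge x)}{1-\Phi(x)}-1\right|\to0\quad\text{for both signs}, \tag{3}$$
$$x_N^3\,\frac{|G|+T}{|G|^{3/2}}\to0\quad\text{and}\quad x_N^4\,\frac{D+S}{|G|^2}\to0. \tag{4}$$

*(i) For every sequence of graphs, (4) implies (3).*

*(ii) If $\lambda\ne1/2$ and $D=o(N^2)$, then (3) and (4) are equivalent.*

The proof is in Appendix C. Condition (4) says that $x_N=o(x_G)$. Normal $p$-values are thus accurate, in ratio, down to $\exp\{-o(x_G^2)\}$.

**Remark 3.2.** Neither assumption in (ii) can be dropped. In both examples below, $L_4\not\to0$, yet $Z_w$ is asymptotically normal, so (3) holds for some slowly growing $x_N$.

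- Let $m=n$, and let $G$ be one star with $d\to\infty$ leaves, where $d=o(N)$. Given the label of the center, $Q$ is an affine function of a hypergeometric variable, and $V$ has the limit $\mathcal N(0,1)$ for either label.
- Let $G$ be a cycle on nodes $2,\dots,N$, with node 1 joined to all of them. The edges at node 1 contribute the bounded amount $-y_1^2$ to $Q$, and part (i) applies to the cycle.

Recall that a $k$-MST is a union of $k$ edge-disjoint spanning trees, each of minimum length given the previous ones.

**Corollary 3.3.** *Let $k$ be fixed, and let $G$ be a $k$-MST or an undirected $k$-nearest neighbor graph, built from any distance on any sample space. Suppose that $\max_id_i=o(N)$. In the usual limiting regime with $\lambda\ne1/2$, and for $x_N\to\infty$, (3) holds if and only if*
$$x_N=o\left(\min\{N^{1/6},\ N^{1/2}D^{-1/4}\}\right).$$

*Proof.* The edges can be oriented so that every out-degree is at most $k$. Hence $N/2\le|G|\le kN$ and $D\le2kN\max_id_i=o(N^2)$. Every triangle contains a directed path of length two, so $T\le k^2N$.

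Write $A=W+W^\top$, with $W$ the matrix of the orientation. Row $i$ of $W^\top W$ has entries at most $d_i$ and sum at most $kd_i$. The triangle inequality for the Schatten 4-norm gives $\operatorname{tr}A^4\le16\operatorname{tr}\{(W^\top W)^2\}\le16kD$. So $L_3\asymp N^{-1/2}$ and $L_4\asymp D/N^2$, and Theorem 3.1 applies. ∎

### 3.2 Accuracy of the $p$-value for finite sample sizes

Let $\kappa_r$ denote the $r$th cumulant of $Z_w$.

**Theorem 3.4.** *Let $\min(p,q)\ge p_0>0$. There are constants $c,C>0$, depending only on $p_0$, such that for every graph with $x_G\ge C$ and all $0\le x\le cx_G$,*
$$\left|\log\frac{\mathbf P(\pm Z_w\ge x)}{1-\Phi(x)}\mp\frac{\kappa_3x^3}{6}-\frac{\kappa_4x^4}{24}\right|\le C\left\{\Big(\frac{x}{x_G}\Big)^5+(1+x)\sqrt{L_4}\right\} \tag{5}$$
*and*
$$\left|\frac{\mathbf P(\pm Z_w\ge x)}{1-\Phi(x)}-1\right|\le C\left\{\Big(\frac{x}{x_G}\Big)^3+(1+x)\sqrt{L_4}\right\}. \tag{6}$$

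For graphs of bounded degree with $|G|\asymp N$, the right side of (6) has the order $(1+x^3)/\sqrt N$ of Cramér's theorem for independent sums.

### 3.3 The error at the boundary of the range

Put
$$\gamma_3=\frac{a^2|G|+6T}{|G|^{3/2}},\qquad \gamma_4=\frac{3a^2D+24S}{|G|^2}.$$

**Theorem 3.5.** *In the usual limiting regime, suppose that $D=o(N^2)$ and $x_G\to\infty$. For some $c>0$ depending only on $\lambda$, uniformly in $0\le x\le cx_G$,*
$$\begin{aligned}\log\frac{\mathbf P(Z_w\ge x)}{1-\Phi(x)}&=\log\mathbf{E_B}\,e^{xV-x^2/2}+o(1)\\&=\frac{\gamma_3x^3}{6}+\frac{\gamma_4x^4}{24}+O\big((x/x_G)^5\big)+o(1).\end{aligned} \tag{7}$$
*If also $\lambda\ne1/2$, then for every sufficiently small fixed $u>0$,*
$$\liminf_{N\to\infty}\frac{\mathbf P(Z_w\ge ux_G)}{1-\Phi(ux_G)}>1. \tag{8}$$

The failure thus occurs in the upper tail, where the test rejects, and it overstates significance. The first line of (7) gives a corrected approximation that remains valid there. For the MST, it can be computed in $O(N)$ operations by summing out one leaf at a time.

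## 4 Relation to earlier conditions

Let $A_e$ be the set of edges that share a node with the edge $e$, including $e$. Among the hypotheses of Chen, Chen and Su (2018) are $|G|\asymp N^\alpha$ with $1\le\alpha<1.5$, and $\sum_e|A_e|^2=o(N^{\alpha+0.5})$. Since $D\le2\sum_e|A_e|$ and $S\le\sum_e|A_e|^2$, these imply $D=o(N^2)$ and $L_4=o(N^{-1/2})$. By (2), $x_G/N^{1/12}\to\infty$. So Theorem 3.1 extends their conclusion to a polynomial range, and for $\lambda\ne1/2$ it gives the exact range for each of their graphs.

Zhu and Chen (2024, Theorem 4) assume $D=o(|G|^{3/2})$ and $S=o(|G|^2)$. These conditions imply $L_4\to0$, which by Theorem 3.1(i) is enough for the normal limit. Their weights are $(n-1)/(N-2)$ and $(m-1)/(N-2)$. This changes $R_w$ by a term of variance $O(D/N^2)=o(|G|)$ and does not affect that limit.

For independent labels, Fang and Koike (2023, Theorem 3.4) obtain the range $o(\rho^{-1/3})$, where $\rho=\|A\|/\sqrt{|G|}$. Since $L_4\le2\rho^2$, (2) shows that $x_G$ is always at least of order $\rho^{-1/3}$. It can be much larger.

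Consider a spanning tree with one node of degree of order $N^\beta$, $0<\beta<1$, and all other degrees bounded.

- The theorem of Chen, Chen and Su needs $\beta<1/2$, and that of Zhu and Chen needs $\beta<3/4$.
- One exchange of labels can move $Z_w$ by order $N^{\beta-1/2}$, so the increments of the natural exchangeable pair are not uniformly small when $\beta\ge1/2$.
- The operator norm gives the range $o(N^{(1-\beta)/6})$.
- The exact range, for $\lambda\neq1/2$, is $o(N^{\min\{1/6,\,(1-\beta)/2\}})$.

In particular, a hub of degree $N^{2/3}$ does not shorten the classical range at all.

## 5 Conclusion

For unbalanced designs and graphs with $D=o(N^2)$, the degrees, triangles and squares of the similarity graph determine exactly how far the normal approximation to the weighted edge-count statistic reaches. All of them push the upper tail in the same direction, which is why the condition is necessary as well as sufficient. For asymptotically balanced designs, and for graphs with larger $D$, we have proved sufficiency only.

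## Appendix A The moment generating function

Exchanging the two samples leaves $R_w$ unchanged. So we assume throughout the appendices that $p_0\le p\le1/2$, and hence $a\ge0$. Constants $c,C$, with or without subscripts, are positive and depend only on $p_0$. The two values of $y_i$ are $y_+=\sqrt{q/p}$ and $y_-=-\sqrt{p/q}$.

Like Chen, Chen and Su (2018), we compare the permutation null with the bootstrap null. We do so for complex exponential moments, by majorizing a high-temperature expansion term by term with a real partition function. The expansion is in the spirit of the loop series of Chertkov and Chernyak (2006), and the positivity of such series was used by Sudderth, Wainwright and Willsky (2007).

We first bound the real partition function. For $0\le\zeta\le1/2$, let $\mathbf P_\zeta$ make the $y_i$ independent, with values in $\{y_-,y_+\}$ and mean $\zeta$. Their variance is $1+a\zeta-\zeta^2\ge3/4$.

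**Lemma A.1.** *Let $J$ be a symmetric matrix with nonnegative entries and zero diagonal, and let $b\in[0,\infty)^N$. Suppose that $\operatorname{tr}J^3\le\delta^3$, $\operatorname{tr}J^4\le\delta^4$ and $\|b\|_2\le\delta$, where $\delta\le c$. Put*
$$\Xi(\zeta)=\mathbf E_\zeta\prod_i(1+b_iy_i)\prod_{i<j}(1+J_{ij}y_iy_j).$$
*Then $\log\Xi(0)\le C\delta^3$, and for $0\le\zeta\le1/2$,*
$$\log\frac{\Xi(\zeta)}{\Xi(0)}\le C\zeta\Big\{\sum_ib_i+\operatorname{tr}J^2+\|J\mathbf 1\|_2\,(1+\zeta\sqrt N)\Big\}.$$

*Proof.* We have $\|J\|\le\delta$, so for small $\delta$ all factors lie in $[1/2,3/2]$. Fix $\zeta$. For symmetric $J'$ with $0\le J'\le J$ entrywise, let $\nu=\nu_{J'}$ be the probability measure whose density with respect to $\mathbf P_\zeta$ is proportional to the product above, with $J'$ in place of $J$.

Given the other coordinates, the log-odds of $y_i=y_+$ under $\nu$ exceed those under $\mathbf P_\zeta$ by
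$$h_i=\log\frac{1+b_iy_+}{1+b_iy_-}+\sum_k\log\frac{1+J'_{ik}y_+y_k}{1+J'_{ik}y_-y_k}=v_i+\sum_ku_{ik}y_k .$$
The last form holds because every function of $y_k$ is affine. Taylor's formula gives $|u_{ik}|\le CJ'_{ik}$ and $|v_i|\le C\{b_i+(J^2)_{ii}\}$. The conditional mean of $y_i$ is $\psi(h_i)$, for a function $\psi$ with $\psi(0)=\zeta$ and $|\psi'|,|\psi''|\le C$.

*Covariances.* We use Dobrushin's coupling argument (see Föllmer, 1982). Fix $j$. Run the single-site Gibbs samplers for $\nu(\cdot\mid y_j=y_+)$ and $\nu(\cdot\mid y_j=y_-)$, updating the same random site in both with an optimal coupling. A stationary law of the pair is a coupling of the two conditional measures. Its disagreement probabilities satisfy $\varrho_j=1$ and, by stationarity, $\varrho_i\le C_1\sum_kJ'_{ik}\varrho_k$ for $i\ne j$. Take $\delta$ so small that $C_1\delta\le1/2$. Iteration gives
$$|\operatorname{Cov}_\nu(y_i,y_j)|\le C\varrho_i\le C\sum_{r\ge0}[(C_1J')^r]_{ij}. \tag{9}$$
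The covariance matrix therefore has norm at most $C$, and $\operatorname{Var}_\nu h_i\le C(J^2)_{ii}$.

*Means.* Let $\mu_i=\sup_{J'}|\nu_{J'}(y_i)|$. Expanding $\psi$ around $\nu(h_i)$ gives
$$|\nu(y_i)-\zeta|\le C|\nu(h_i)|+C\operatorname{Var}_\nu h_i\le C\{b_i+(J^2)_{ii}+(J\mu)_i\}. \tag{10}$$
Take the supremum over $J'$ and then the Euclidean norm. Since $\sum_i(J^2)_{ii}^2\le\operatorname{tr}J^4$ and $\|J\|$ is small, we obtain $\|\mu\|_2\le C(\delta+\zeta\sqrt N)$.

*The two bounds.* We have
$$\frac{d}{d\zeta}\log\Xi(\zeta)=\sum_i\frac{\nu_J(y_i)-\zeta}{1+a\zeta-\zeta^2}.$$
Summing (10) over $i$, using $\sum_i(J\mu)_i\le\|J\mathbf 1\|_2\|\mu\|_2$, and integrating proves the second claim.

For the first claim, take $\zeta=0$ and replace $J$ by $sJ$, $0\le s\le1$. The partition function equals 1 at $s=0$. Its logarithmic derivative in $s$ is
$$\sum_{i<j}J_{ij}\,\frac{\nu^{ij}(y_iy_j)}{1+sJ_{ij}\nu^{ij}(y_iy_j)},$$
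where $\nu^{ij}$ corresponds to $sJ$ with the entries $(i,j)$ and $(j,i)$ set to zero. For this measure, the terms $r=0,1$ of (9) vanish. Since $\operatorname{tr}J^r\le\delta^r$ for all $r\ge3$, the derivative is at most
$$C\mu^\top J\mu+C\sum_{r\ge2}C_1^r\operatorname{tr}J^{r+1}\le C\delta^3. \qquad ∎$$

Put $\eta=\min\{1,(D/N^2)^{1/6}\}$.

**Proposition A.2.** *For all complex $z$ with $|z|\le cx_G$,*
$$\big|e^{-z^2/2}\,\mathbf{E_B}e^{zV}-1\big|\le\frac12,\qquad\left|\frac{\mathbf Ee^{zV}}{\mathbf{E_B}e^{zV}}-1\right|\le\frac\eta2 .$$

*Proof.* Let $|z|\le\delta x_G$, with $\delta$ a small constant, and put $\theta=z/\sqrt{|G|}$. Then
$$|\theta|^3(|G|+T)\le\delta^3,\qquad|\theta|^4(D+S)\le\delta^4. \tag{11}$$

*Step 1: factorization.* For small complex $w$, expand in the basis $1,y_1,y_2,y_1y_2$, which is orthonormal under the bootstrap null:
$$\log(1+wy_1y_2)=\alpha_0+\alpha_1(y_1+y_2)+\alpha_2y_1y_2 .$$
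The coefficients are analytic in $w$, with $\alpha_0=-w^2/2+O(|w|^3)$, $\alpha_1=O(|w|^2)$ and $\alpha_2=w+O(|w|^2)$. By the inverse function theorem, we can choose $w=\theta+O(|\theta|^2)$ with $\alpha_2=\theta$. Then
$$e^{\theta Q}=e^{-\alpha_0|G|}\prod_ie^{-\alpha_1d_iy_i}\prod_{\{i,j\}\in G}(1+wy_iy_j).$$
By (11), $|\alpha_1|d_i\le C\delta^2$. Hence $e^{-\alpha_1d_iy_i}=M_i(1+\beta_iy_i)$, where $M_i=\mathbf{E_B}e^{-\alpha_1d_iy_i}=1+O(|\theta|^4d_i^2)$ and $|\beta_i|\le C|\theta|^2d_i$. Using (11) again,
$$e^{zV}=e^{z^2/2+O(\delta^3)}F,\qquad F=\prod_i(1+\beta_iy_i)\prod_{\{i,j\}\in G}(1+wy_iy_j), \tag{12}$$
where the factor in front of $F$ does not depend on the labels.

*Step 2: permutation moments.* Let $\omega_k=\mathbf E(y_1\cdots y_k)$. The permutation null is the bootstrap null conditioned on $\sum_i\xi_i=m$, an event of probability at least $cN^{-1/2}$. For $|\phi|\le\pi$, we have $|\mathbf{E_B}e^{\mathrm i\phi\xi_1}|\le e^{-c\phi^2}$ and $|\mathbf{E_B}(y_1e^{\mathrm i\phi\xi_1})|\le|\phi|$. Fourier inversion gives, for $1\le k\le N$ and some $C_0\ge1$,
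$$|\omega_k|\le C\sqrt N\,e^{c\pi^2k}\int_{-\pi}^{\pi}|\phi|^ke^{-cN\phi^2}\,d\phi\le(C_0k/N)^{k/2}. \tag{13}$$

*Step 3: majorization.* Multiply out $F$ and reduce powers by $y_i^2=1+ay_i$, to obtain $F=\sum_U\hat F(U)\prod_{i\in U}y_i$. Because $a\ge0$, each $\hat F(U)$ is a polynomial in $w,\beta_1,\dots,\beta_N$ with nonnegative coefficients. Each of its monomials $w^r\beta_{i_1}\cdots\beta_{i_s}$ has $2r+s\ge|U|$.

Let $\Lambda=4\sqrt{C_0}$, $b_i=\Lambda|\beta_i|$ and $J=\Lambda^2|w|A$. Let $\hat F^*(U)$ be the same polynomial evaluated at $\Lambda^2|w|,b_1,\dots,b_N$. With $\Xi$ as in Lemma A.1,
$$|\hat F(U)|\le\Lambda^{-|U|}\hat F^*(U),\qquad\Xi(\zeta)=\sum_U\hat F^*(U)\zeta^{|U|}.$$
By (11), the lemma applies with $C\delta$ in place of $\delta$. The constant term of $\hat F(\emptyset)$ is 1, so
$$|\mathbf{E_B}F-1|=|\hat F(\emptyset)-1|\le\Xi(0)-1\le C\delta^3. \tag{14}$$
Put $\zeta_k=\frac12\sqrt{k/N}$. By (13), $|\omega_k|\Lambda^{-k}\le2^{-k}\zeta_k^k$. Therefore
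$$|\mathbf EF-\mathbf{E_B}F|\le\sum_{k=1}^N2^{-k}\sum_{|U|=k}\hat F^*(U)\zeta_k^k\le\sum_{k=1}^N2^{-k}\{\Xi(\zeta_k)-\Xi(0)\}. \tag{15}$$
The second bound of Lemma A.1 gives
$$\log\frac{\Xi(\zeta_k)}{\Xi(0)}\le Ck\left(\frac{|\theta|^2|G|}{\sqrt N}+|\theta|\sqrt{\frac DN}\right).$$
By (11) and $|G|^2\le ND$, the first term in parentheses is at most
$$\delta^2\min\{|G|D^{-1/2},|G|^{1/3}\}/\sqrt N\le\delta^2\eta .$$
By (2) and (11), the second is at most $\delta\min\{\sqrt3,(D/N^2)^{1/4}\}\le2\delta\eta$. So for small $\delta$, the right side of (15) is at most
$$\Xi(0)\sum_{k\ge1}2^{-k}(e^{C\delta\eta k}-1)\le C\delta\eta .$$
Together with (12) and (14), this proves the proposition. ∎

Let $\kappa_r^{\mathbf B}$ be the cumulants of $V$ under the bootstrap null. Apply Cauchy's estimates to the principal logarithms of $e^{-z^2/2}\mathbf{E_B}e^{zV}$ and $\mathbf Ee^{zV}/\mathbf{E_B}e^{zV}$. This gives $|\kappa^{\mathbf B}_r|\le r!(C/x_G)^r$ for $r\ge3$. It also shows that, for $r\ge1$, the $r$th cumulants of $V$ under the two null distributions differ by at most $\eta\,r!(C/x_G)^r$.

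Since $\kappa_2^{\mathbf B}=1$, we get $\mathbf{Var}\,V=1+O(\eta/x_G^2)$. Whenever $\eta/x_G^2\le c$, this variance lies in $[1/2,2]$, and standardizing yields
$$|\kappa_r|\le r!\,(C/x_G)^r,\qquad|\kappa_r-\kappa_r^{\mathbf B}|\le\eta\,r!\,(C/x_G)^r\qquad(r\ge3). \tag{16}$$

## Appendix B The characteristic function

**Lemma B.1.** *If $x_G\ge C$, then for real $s$ with $|s|\le cL_4^{-1/2}$,*
$$|\mathbf Ee^{\mathrm isV}|\le2\exp\{-c\min(s^2,x_G^2)\}.$$

*Proof.* We generate the labels by random pairing, as in Kwan, Sudakov and Tran (2019), and then use the symmetrization of Götze (1979). By (2), $N$ is large.

Let $\tau$ be a uniform permutation of the nodes. For $k=1,\dots,m$, an independent uniform sign $\varepsilon_k$ decides which of $\tau(2k-1),\tau(2k)$ joins sample 1. All other nodes join sample 2. Let $f_k=\mathbf e_{\tau(2k-1)}-\mathbf e_{\tau(2k)}$, where the $\mathbf e_i$ are the coordinate vectors. Put $I=\{1,\dots,\lfloor m/2\rfloor\}$ and $I'=\{1,\dots,m\}\setminus I$. Given $\tau$,
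$$V=V_1(\varepsilon_I)+V_2(\varepsilon_{I'})+\sum_{k\in I,\,l\in I'}H_{kl}\varepsilon_k\varepsilon_l,\qquad H_{kl}=\frac{f_k^\top Af_l}{4pq\sqrt{|G|}},$$
for some functions $V_1,V_2$. Put $r_k=\sum_lH_{kl}^2$, $r'_l=\sum_kH_{kl}^2$ and $X=\sum_kr_k$. The vectors $f_k/\sqrt2$ are orthonormal, so $r_k\le C(d_{\tau(2k-1)}+d_{\tau(2k)})/|G|$, and similarly for $r'_l$. With (2), this gives
$$\|H\|\le C/x_G,\qquad X\le C,\qquad\sum_kr_k^2+\sum_l(r'_l)^2\le CL_4. \tag{17}$$

*A lower bound for $X$.* Expanding the square and dropping the nonnegative terms that come from disjoint edges,
$$\mathbf E(f_k^\top Af_l)^2\ge\frac{8|G|}{N(N-1)}-\frac{8D}{N(N-1)(N-2)}\ge\frac{4|G|}{N^2},$$
where the last step uses (2) and $x_G\ge C$. So $\mathbf EX\ge2c_1$ for some $c_1>0$.

Exchanging the positions of nodes $i$ and $j$ alters at most $2(d_i+d_j)$ entries of $H$. It therefore changes $X$ by at most $C(d_i+d_j)/|G|$. Reveal the positions of the nodes in order of decreasing degree. Two possible positions of node $i$ are coupled by exchanging $i$ with a node not yet revealed, whose degree is at most $d_i$. The martingale increment at node $i$ is thus at most $Cd_i/|G|$ in absolute value. Azuma's inequality gives
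$$\mathbf P(X<c_1)\le e^{-c|G|^2/D}\le e^{-cx_G^4}. \tag{18}$$

*Symmetrization.* Fix $\tau$ with $X\ge c_1$, and let $E$ denote expectation over signs. Let $\varepsilon',\varepsilon''$ be independent copies of $\varepsilon_{I'}$, and put $v=H(\varepsilon'-\varepsilon'')$ and $Y=\sum_k\sin^2(sv_k)$. The Cauchy–Schwarz inequality in $\varepsilon_I$ gives
$$|Ee^{\mathrm isV}|^2\le E\prod_k|\cos(sv_k)|\le Ee^{-Y/2}. \tag{19}$$
We have $Ev_k^2=2r_k$, $Ev_k^4\le12r_k^2$ and $t^2-t^4/3\le\sin^2t\le t^2$. By (17), $c_1s^2\le EY\le Cs^2$ when $s^2L_4$ is small enough.

Flipping $\varepsilon'_l$ or $\varepsilon''_l$ changes $Y$ by at most $2|s|\,|\sum_kH_{kl}\sin(2sv_k)|+4s^2r'_l$. By (17) and $L_4\le x_G^{-4}$, the sum of the squares of all these changes is at most $C(s^2Y+s^4)/x_G^2$.

The logarithmic Sobolev inequality for uniform signs states that $\operatorname{Ent}(f^2)\le\sum_jE(f-f^{(j)})_+^2$, where $f^{(j)}$ is $f$ with the $j$th sign flipped (Boucheron, Lugosi and Massart, 2013, Theorem 5.1). Apply it to $f=e^{-uY/2}$ with $u>0$. Since $E(Ye^{-uY})\le EY\,Ee^{-uY}$, we get
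$$\frac{d}{du}\,\frac{\log Ee^{-uY}}{u}=\frac{\operatorname{Ent}(e^{-uY})}{u^2Ee^{-uY}}\le\frac{Cs^4}{x_G^2}.$$
Hence $\log Ee^{-uY}\le-c_1us^2+Cu^2s^4/x_G^2$. Choosing $u=c\min(1,x_G^2/s^2)\le1/2$ gives $Ee^{-Y/2}\le\exp\{-c\min(s^2,x_G^2)\}$. Combine this with (18) and (19). ∎

## Appendix C Proofs of the theorems

### C.1 Proof of Theorem 3.4

We use Cramér's change of measure; see Petrov (1975, Chapter VIII) and Féray, Méliot and Nikeghbali (2016). Let $Z=\pm Z_w$. By (16), for some $c_2$ and all $|z|\le2c_2x_G$,
$$K(z):=\log\mathbf Ee^{zZ}=\frac{z^2}2+g(z),\qquad g(z)=\sum_{r\ge3}\frac{\kappa_r(\pm z)^r}{r!},$$
with $|g(z)|\le1$ and $|g^{(j)}(z)|\le C|z|^{3-j}/x_G^3$ for $0\le j\le3$.

*Large frequencies.* Put $s_0=c_3L_4^{-1/2}$ with $c_3$ small. By the definition of $x_G$ and (2), $c_3x_G^2\le s_0\le2c_3x_G^3$. Since $x_G$ is large, Lemma B.1 gives $|\mathbf Ee^{\mathrm isZ}|\le e^{-c_4x_G^2}$ for $c_2x_G/2\le|s|\le2s_0$.

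Let $c_2x_G\le|s|\le s_0$ and $c_5\le c_2/4$. Consider the half-disc in $\{\operatorname{Re}z\ge0\}$ with center $\mathrm is$ and radius $2c_5x_G$. The subharmonic function $\log|\mathbf Ee^{zZ}|$ is at most $-c_4x_G^2$ on the diameter. On the arc, it is at most $K(\operatorname{Re}z)\le1+2c_5^2x_G^2$. Seen from $t+\mathrm is$ with $0\le t\le c_5x_G$, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$. For small $c_5$, we conclude that
$$|\mathbf Ee^{(t+\mathrm is)Z}|\le Ce^{-cx_G^2}\qquad(0\le t\le c_5x_G,\ \ c_2x_G\le|s|\le s_0). \tag{20}$$

*The tilted law.* On $[0,c_5x_G]$ we have $1/2\le K''\le2$. So for $0\le x\le c_5x_G/2$, there is $t\in[0,2x]$ with $K'(t)=x$. Put $\sigma^2=K''(t)$, and let $\tilde{\mathbf P}$ have density $e^{tZ-K(t)}$ with respect to $\mathbf P$. Let $\varphi$ be the characteristic function of $Z-x$ under $\tilde{\mathbf P}$.

For $|s|\le c_2x_G$, Taylor's formula gives $\varphi(s)=\exp\{-\sigma^2s^2/2+O(|s|^3/x_G^3)\}$. For $c_2x_G\le|s|\le s_0$, (20) and $K(t)\ge0$ give $|\varphi(s)|\le Ce^{-cx_G^2}$. Esseen's smoothing inequality (Petrov, 1975, Chapter V) and (2) yield
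$$\begin{aligned}\sup_u\big|\tilde{\mathbf P}(Z-x\le u)-\Phi(u/\sigma)\big|&\le C\int_{-s_0}^{s_0}\frac{|\varphi(s)-e^{-\sigma^2s^2/2}|}{|s|}\,ds+\frac C{s_0}\\&\le C\big(x_G^{-3}+e^{-cx_G^2}\log x_G+\sqrt{L_4}\big)\le C\sqrt{L_4}.\end{aligned}$$

*Undoing the tilt.* Let $\Psi(u)=e^{u^2/2}\{1-\Phi(u)\}$. For $u\ge0$, $\Psi(u)\asymp1/(1+u)$ and $|\Psi'(u)/\Psi(u)|\le C/(1+u)$. The function $u\mapsto e^{-tu}1_{\{u\ge0\}}$ has total variation at most 2, so
$$\mathbf P(Z\ge x)=e^{K(t)-tx}\,\tilde{\mathbf E}\big[e^{-t(Z-x)}1_{\{Z\ge x\}}\big]=e^{K(t)-tx}\big\{\Psi(t\sigma)+O(\sqrt{L_4})\big\}.$$
Now $x-t=g'(t)=O(x^2/x_G^3)$ and $\sigma=1+O(x/x_G^3)$. Hence $\Psi(t\sigma)=\Psi(x)\{1+O(x/x_G^3)\}$, and
$$K(t)-tx=-\frac{x^2}2+\frac{(x-t)^2}2+g(t)=-\frac{x^2}2+g(x)+O(x^4/x_G^6).$$
By (2), $x^4/x_G^6\le x/x_G^3\le2x\sqrt{L_4}$. Moreover, $(1+x)\sqrt{L_4}\le C/x_G$ is small. Therefore
$$\log\frac{\mathbf P(Z\ge x)}{1-\Phi(x)}=g(x)+O\big((1+x)\sqrt{L_4}\big). \tag{21}$$
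Both (5) and (6) follow from (21) and (16). ∎

### C.2 Proof of Theorem 3.5

Under the bootstrap null, $y_i$ has third moment $a$ and fourth moment $1+a^2$. A product of edge terms has mean zero unless each of its nodes occurs at least twice. With three edges, this leaves a triple edge or a triangle. With four edges, it leaves a quadruple edge, two double edges, a triangle with one edge doubled, or a square. There are $D/2-|G|$ pairs of adjacent edges, and counting gives $\kappa_3^{\mathbf B}=\gamma_3$ and
$$|G|^2\kappa_4^{\mathbf B}=\{(1+a^2)^2-3\}|G|+3a^2(D-2|G|)+36a^2T+24S.$$
By (2), $(|G|+T)/|G|^2\le x_G^{-3}|G|^{-1/2}\le|G|^{-1/3}x_G^{-4}$. Thus, for every graph,
$$\kappa_3^{\mathbf B}=\gamma_3,\qquad\kappa_4^{\mathbf B}=\gamma_4+O\big(|G|^{-1/3}x_G^{-4}\big). \tag{22}$$

Under the hypotheses of the theorem, $\eta\to0$ and the error in (21) is $o(1)$. Take $Z=Z_w$. For $0\le x\le cx_G$, (16) gives
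$$g(x)=\sum_{r\ge3}\frac{\kappa_r^{\mathbf B}x^r}{r!}+O(\eta)=\log\mathbf{E_B}e^{xV-x^2/2}+O(\eta).$$
This is the first line of (7). The second follows from (22) and $|\kappa^{\mathbf B}_r|\le r!(C/x_G)^r$.

If $\lambda\ne1/2$, then $a^2$ is eventually bounded away from zero. So, with $c_\lambda>0$ depending only on $\lambda$,
$$\gamma_3\ge c_\lambda L_3,\qquad\gamma_4\ge c_\lambda L_4. \tag{23}$$
One of $L_3x_G^3$ and $L_4x_G^4$ equals 1. At $x=ux_G$ with $u\le\min(c,1)$, the last expression in (7) is therefore at least $c_\lambda u^4/24-Cu^5+o(1)$. This proves (8). ∎

### C.3 Proof of Theorem 3.1

(i) Condition (4) gives $x_N=o(x_G)$, and hence $x_G\to\infty$. Since $\sqrt{L_4}\le x_G^{-2}$, the right side of (6) tends to zero uniformly on $[0,x_N]$.

(ii) Assume (3). Then $Z_w$ converges in distribution to $\mathcal N(0,1)$. Since $\eta\to0$ and $x_G\ge1/2$, (16) holds for large $N$, and it shows that $\mathbf EZ_w^6$ is bounded. By uniform integrability, $\kappa_3\to0$ and $\kappa_4\to0$. Then (16) and (22) give $\gamma_4\to0$, and (23) gives $L_4\to0$. So $x_G\to\infty$, and Theorem 3.5 applies.

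If (4) failed, then for some small $u>0$ we would have $x_N\ge ux_G$ along a subsequence. Along it, (8) contradicts (3). ∎
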